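\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb}

\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cU{\mathcal{U}}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Le}[Th]{Lemma}
\newtheorem{Co}[Th]{Corollary}
\newtheorem{Pro}[Th]{Proposition}
\newtheorem{rem}[Th]{Remark}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\ol}{\overline}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\pf}{\noindent{\bf Proof. }}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Minimal normal augmentations with eigenvalues\\ on convex and cubic curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a normal matrix whose spectrum lies in the convex hull of a curve $\cC$, and let $p$ be the number of its eigenvalues that are not on $\cC$. For a parabola $\cC$, Reis da Silva and Brandts showed in 2011 how to add $p$ rows and columns to $A$ so that the result is normal with spectrum on $\cC$. They left curves of higher degree open. We prove that $p$ is the least possible number of added rows for every convex curve, algebraic or not. If $\cC$ is the graph of a convex polynomial of any degree $d\geq 2$, we parametrize all minimal augmentations and give their eigenvalues as zeros of an explicit determinant. If $\cC$ is the graph of a cubic polynomial, we construct all augmentations and find the least number of added rows, which can be as small as $p/2$. For the remaining polynomial graphs we give bounds. Examples close the paper.
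\end{abstract}

{\bf Keywords:} normal matrix, normal augmentation problem, normal principal submatrix, convex curve, cubic curve.

\section{Introduction}
Bordering a Hermitian matrix so that it stays Hermitian involves no difficulty. Keeping a normal matrix normal is much more restrictive. Fan and Pall \cite{FaPa} proved that if one row and column are added, the eigenvalues that change are collinear and interlace. Ikramov and Elsner \cite{IkEl} studied the possible borders, and found two rows and columns to be considerably harder.

Reis da Silva and Brandts \cite{ReBr} approached wider borders by prescribing a curve for the new spectrum. They used graphs of real polynomials in a rotated plane, since by Huhtanen \cite{Huh} every normal matrix has its spectrum on such a graph. Their Theorem~5.7 concerns a normal matrix $A$ with $p$ eigenvalues inside a parabola and the others on it. It provides normal augmentations by $p$ rows and columns with spectrum on the parabola, depending on one Hermitian and one unitary $p\times p$ matrix. The proof uses that the leading block of the square of a Hermitian matrix does not involve its trailing block. This fails for cubes, and in \cite[Section~5.2]{ReBr} degree three and higher are left open.

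We extend their theorem in three ways. First, we show that for \emph{every convex curve} whose convex hull contains $\sigma(A)$, the least number of rows to be added is the number $p$ of eigenvalues off the curve (Corollary~\ref{co:min}). That $p$ rows suffice is elementary. That they are needed follows from a rank count for a parabola, but in degree $d$ this count yields only $2p/d$. We use instead a restriction that holds for all normal augmentations by $m$ rows: on the boundary of a convex set containing the new spectrum, the number of eigenvalues grows by at most $2m$ (Theorem~\ref{th:boundary}).

Second, let the curve be the graph of a \emph{convex polynomial} $q$ of degree at least two. We show that the minimal augmentations still correspond bijectively to pairs of a Hermitian matrix $B$ and a unitary matrix $Q$ (Theorem~\ref{th:flow}). The correspondence is given by a differential equation, but the eigenvalues can be found without solving it. If the diagonal matrix $X+iY$ holds the $p$ eigenvalues of $A$ above the curve, the new eigenvalues are $x+iq(x)$, where $x$ runs through the real zeros of
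\[ \det\big(q(x)I-Y-B(xI-X)\big). \]

Third, for the graph of a \emph{cubic polynomial} we construct all augmentations and give a formula for the least number of rows (Theorems~\ref{th:cubic} and~\ref{th:cubicmin}). For polynomials of degree at least four that are neither convex nor concave we obtain bounds, but no formula.

Earlier restrictions on the spectra of normal principal submatrices include the interlacing theorems of Carlson and de S\'a \cite{CaSa} and of Queir\'o and Duarte \cite{QuDu}. Compressions of order two are studied in \cite{HoMuPe}; see also \cite{DeWo}. For low rank perturbations, Glebsky and Rivera \cite{GlRi} compare the numbers of eigenvalues in discs. The lower bound in \cite{DeScTa} for the size of commuting extensions is half the rank of a commutator, and vanishes for normal $A$. We know of no earlier bound like Theorem~\ref{th:boundary} for general convex sets. Two of our tools are adapted from other subjects. The determinant $F$ of Section~\ref{s:convex} and the identities of Lemma~\ref{le:rowcol} are modelled on Liv\v{s}ic's discriminant of a pair of commuting operators \cite{LiKrMaVi}. The inertia count in Lemma~\ref{le:count} is of the Sturm--Maslov type \cite{Arn}.

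\subsection{Outline}
Section~\ref{s:prelim} states the problem and collects two elementary facts. Section~\ref{s:convex} treats general convex curves. In Section~\ref{s:flow} we construct the minimal augmentations for convex polynomials. Section~\ref{s:cubic} deals with cubic and other polynomials, and Section~\ref{s:ill} contains examples.

\subsection{Notation}
Eigenvalues are counted with multiplicity, and scalars in matrix expressions stand for multiples of the identity. Furthermore,
\begin{itemize}
\item $A=X+iY$ has order $n$ and $A_+=H+iK$ has order $n+m$, with $X,Y,H,K$ Hermitian,
\item $P=[\,I_n\;\;0\,]$ and $J=[\,0\;\;I_m\,]^*$ select the old and the new coordinates,
\item $\Omega\neq\CC$ is a closed convex set with nonempty interior, and a \emph{convex curve} is the boundary $\partial\Omega$ of such a set,
\item $\cC_q=\{x+iq(x)\mid x\in\RR\}$ is the graph of the real polynomial $q$,
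\item $\cE_\ell$ is the span of the eigenvectors of $A_+$ with eigenvalue on the line $\ell$,
\item $Z^\dagger$ is the Moore--Penrose inverse of $Z$.
\end{itemize}
The rotated graphs $\theta\,\cC_q$, $|\theta|=1$, of \cite{ReBr} are covered by replacing $A$ with $\ol{\theta}A$.

\section{Preliminaries}\label{s:prelim}
Throughout, $A$ is normal. An \emph{$m$-augmentation} of $A$ is a normal matrix
\be\label{eq:aug} A_+=\begin{bmatrix} A & V\\ W^* & \Gamma\end{bmatrix} \ee
of order $n+m$. We say that it is \emph{on $\cC$} if $\sigma(A_+)\subset\cC$. By the spectral theorem, $H+iK$ is normal with spectrum on $\cC_q$ if and only if $K=q(H)$.

\bigskip\noindent
{\bf Augmentation on a curve. }{\em Given $A$ and $\cC$, find the least number $m=\mu(A,\cC)$ for which $A$ has an $m$-augmentation on $\cC$. Describe these augmentations and their eigenvalues.}

\bigskip
Appending diagonal entries from $\cC$ shows that every $m\geq\mu(A,\cC)$ is possible as well.

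\subsection{Augmentation along chords}
Existence is settled by the planar case of a classical argument of Fenchel \cite{Fen}.

\begin{Le}\label{le:chord} Let $\cC$ be a polynomial graph or a convex curve, and let $p$ eigenvalues of $A$ lie off $\cC$. Then $A$ has an augmentation on $\cC$ if and only if $\sigma(A)\subset\conv\cC$. In that case $\mu(A,\cC)\leq p$.
\end{Le}
\pf The spectrum of $A$ lies in the numerical range $\conv\sigma(A_+)$ of any augmentation, so the condition is necessary. Conversely, each $\lambda\in\conv\cC\setminus\cC$ lies on a segment with end points $a,b\in\cC$. This is clear if $\cC$ is a pair of parallel lines. Otherwise $\cC$ is connected, and the directions from $\lambda$ to $\cC$ form an arc. This arc contains two opposite directions, for else each of its finite subsets would lie in an open half circle. Now $\lambda$ is the leading entry of a matrix unitarily similar to $\diag(a,b)$. Diagonalize $A$ and use one such matrix for each eigenvalue off $\cC$. \done

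\subsection{Deflation along a supporting line}
\begin{Le}\label{le:defl} Let $A_+$ be normal with $\sigma(A_+)\subset\Omega$, and let $\ell$ be a supporting line of $\Omega$.
\begin{itemize}
\item[(a)] Every unit vector $w$ with $w^*A_+w\in\ell$ lies in $\cE_\ell$.
\item[(b)] If $0\neq w\in\cE_\ell$, the compression of $A_+$ to $w^\perp$ is normal and has its spectrum in $\Omega$. It has the same eigenvalues as $A_+$ in the interior of $\Omega$, and thus one fewer on $\partial\Omega$.
\end{itemize}
\end{Le}
\pf After a rotation and a shift, $\ell=\RR$, $K\geq0$ and $\cE_\ell=\ker K$. This gives (a). The compression in (b) is the direct sum of $A_+|_{\cE_\ell^\perp}$ and a compression of the Hermitian matrix $A_+|_{\cE_\ell}$. The second summand is Hermitian with eigenvalues in the interval $\ell\cap\Omega\subset\partial\Omega$. \done

\section{Augmentations on convex curves}\label{s:convex}
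We attach to each $m$-augmentation a polynomial of degree $m$ that vanishes at the new eigenvalues. Then we count its zeros on polygons around the spectrum.

\subsection{A polynomial that vanishes at the new eigenvalues}\label{s:F}
Since $A$ is normal, the leading block of $A_+A_+^*=A_+^*A_+$ gives $VV^*=WW^*$. Hence $V=WU$ for a unitary $U$, and we fix one such $U$. After a unitary change of the last $m$ coordinates,
\[ U=\Theta^2,\qquad \Theta=\diag(e^{i\varphi_1},\dots,e^{i\varphi_m}). \]
Define
\[ L(z)=\frac{1}{2i}\Big(\Theta(\Gamma-z)^*-\Theta^*(\Gamma-z)\Big),\qquad F(z)=\det L(z). \]
Because $\Theta V^*=\Theta^*W^*$, we have
\be\label{eq:key} 2i\,L(z)J^*=\Theta J^*(A_+-z)^*-\Theta^*J^*(A_+-z). \ee
For real $\varphi$ write $e^{-i\varphi}(A_+-z)=H_{z,\varphi}+iK_{z,\varphi}$ with commuting Hermitian matrices $H_{z,\varphi}$ and $K_{z,\varphi}$. Put $C_\varphi=\diag(\cos(\varphi_k-\varphi))$ and $S_\varphi=\diag(\sin(\varphi_k-\varphi))$. Then (\ref{eq:key}) becomes
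\be\label{eq:key2} L(z)J^*=S_\varphi J^*H_{z,\varphi}-C_\varphi J^*K_{z,\varphi}. \ee
In particular, for real $s,x,y$,
\be\label{eq:lin} L(z+se^{i\varphi})=L(z)-sS_\varphi,\qquad L(x+iy)=L(0)-xS_0+yC_0. \ee
Call $\varphi$, and any line with direction $e^{i\varphi}$, \emph{regular} if $S_\varphi$ is invertible. Only finitely many directions are not regular. By (\ref{eq:lin}), $F$ is a polynomial of degree $m$ in $x$ and $y$, and its restriction $s\mapsto\det(L(z)-sS_\varphi)$ to a regular line has degree $m$ too.

\begin{Le}\label{le:zero} Let $\lambda\notin\sigma(A)$ be an eigenvalue of $A_+$ of multiplicity $k$. Then the Taylor expansion of $F$ at $\lambda$ has no terms of degree less than $k$.
\end{Le}
\pf If $A_+e=\lambda e$, then also $(A_+-\lambda)^*e=0$, and (\ref{eq:key}) gives $L(\lambda)J^*e=0$. If $J^*e=0$, then $APe=\lambda Pe$, so $e=0$. Hence $\dim\ker L(\lambda)\geq k$. In a suitable basis, $k$ columns of $L(z)$ therefore vanish at $\lambda$. \done

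\begin{Le}\label{le:real} Let $\sigma(A_+)$ lie in a closed half-plane with boundary $\ell$, and assume that $\cE_\ell$ contains no nonzero vector of the form $Ja$. Then the restriction of $F$ to $\ell$ is a nonzero polynomial with only real zeros.
\end{Le}
\pf Choose $z\in\ell$ and a direction $e^{i\varphi}$ of $\ell$ such that $K_{z,\varphi}\geq0$. We drop the subscripts, so that $\cE_\ell=\ker K$. Let $s\notin\RR$ and $a^*(L(z)-sS)=0$. By (\ref{eq:key2}),
\[ (H-\ol{s})JSa=KJCa. \]
Put $\xi=(H-\ol{s})^{-1}JCa$. Then $JSa=K\xi$, and so
\[ a^*SCa=\xi^*KH\xi-\ol{s}\,\xi^*K\xi. \]
Both $SC$ and $KH$ are Hermitian. Taking imaginary parts gives $\xi^*K\xi=0$, hence $K\xi=0$. Thus $Sa=0$ and $KJCa=0$. The assumption now gives $Ca=0$, and therefore $a=0$. \done

\subsection{Counting zeros on a polygon}
\begin{Le}\label{le:count} Let $\Delta$ be a compact convex polygon with nonempty interior that contains $\sigma(A_+)$. Assume that $F$ does not vanish identically on any side. Then $F$ has at most $2m$ zeros on $\partial\Delta$ outside the corners, each counted with its order along the side.
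\end{Le}
\pf Assume first that $\sigma(A_+)$ lies in the interior of $\Delta$, that all sides are regular, and that $F\neq0$ at the corners. Move a pair $(z,\varphi)$ once counterclockwise around $\Delta$. Along a side, $z$ advances in the direction $e^{i\varphi}$. At a corner, $z$ rests while $\varphi$ increases to the direction of the next side. At all times $K_{z,\varphi}$ is positive definite. Hence
\[ R=J^*K_{z,\varphi}^{-1}J,\qquad T=J^*H_{z,\varphi}K_{z,\varphi}^{-1}J \]
are continuous, $R$ is positive definite, and $T$ is Hermitian. Multiplying (\ref{eq:key2}) by $K_{z,\varphi}^{-1}J$ gives
\be\label{eq:sym} L(z)R=S_\varphi T-C_\varphi. \ee
For regular $\varphi$ we follow the number $\kappa$ of positive eigenvalues of the Hermitian matrix
\[ \Phi=\diag(\cot(\varphi_k-\varphi))-T=-S_\varphi^{-1}L(z)R. \]

If $z$ advances a distance $s$ along a side, $R$ is unchanged and $\Phi$ becomes $\Phi+sR$, which is congruent to $R^{-1/2}\Phi R^{-1/2}+s$. So between two corners, $\kappa$ increases by the number of zeros of $F$ on the side, counted with their orders.

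At a corner, the matrix (\ref{eq:sym}) is invertible for all $\varphi$ concerned. Thus $\kappa$ is constant as long as $\varphi$ is regular. Let $\psi$ be a value that is not regular, and let $\mathcal{I}=\{k\mid\sin(\varphi_k-\psi)=0\}$. The principal submatrix $\Phi'$ of $\Phi$ with indices outside $\mathcal{I}$ is continuous at $\psi$. It is also invertible there. Indeed, at $\psi$ the rows of (\ref{eq:sym}) with index $k\in\mathcal{I}$ are $\pm e_k^*$, so the determinant of (\ref{eq:sym}) is a multiple of $\det\Phi'$. The diagonal entries of $\Phi$ with index in $\mathcal{I}$ tend to $+\infty$ as $\varphi\uparrow\psi$ and to $-\infty$ as $\varphi\downarrow\psi$, and all other entries remain bounded. The Schur complement of $\Phi'$ is therefore positive definite just before $\psi$ and negative definite just after. Hence $\kappa$ drops by $|\mathcal{I}|$.

During the tour $\varphi$ increases by $2\pi$, so each $\sin(\varphi_k-\varphi)$ vanishes twice, and the drops add up to $2m$. Since $\Phi$ returns to its initial value, $F$ has exactly $2m$ zeros on the sides.

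A general $\Delta$ is a limit of polygons of this kind. To obtain them, dilate $\Delta$ slightly about an interior point, and then apply a much smaller generic rotation and translation. By Hurwitz's theorem, a zero of order $k$ inside a side of $\Delta$ is the limit of $k$ zeros of the restrictions of $F$ to the approximating lines. These zeros are real by Lemma~\ref{le:real}, so they eventually lie on the approximating sides. The bound follows. \done

\subsection{The eigenvalues on the boundary of a convex set}
\begin{Th}\label{th:boundary} Let $A_+$ be an $m$-augmentation of the normal matrix $A$ with $\sigma(A_+)\subset\Omega$. Write $b(\cdot)$ for the number of eigenvalues on $\partial\Omega$. Then
\[ b(A_+)\leq b(A)+2m. \]
\end{Th}
\pf We use induction on $n+m$. The cases $n=0$ and $m=0$ are trivial.

Suppose that $Au=\lambda u$ with $\|u\|=1$ and $\lambda\in\partial\Omega$. By Lemma~\ref{le:defl}(a), $w=P^*u$ lies in $\cE_\ell$ for a supporting line $\ell$ at $\lambda$. By Lemma~\ref{le:defl}(b), compression to $w^\perp$ gives an $m$-augmentation of $A|_{u^\perp}$. Both values of $b$ drop by one, and the induction hypothesis applies. It also applies if $\cE_\ell$ contains a vector $w=Ja\neq0$ for some supporting line $\ell$ of $\Omega$. Then compression to $w^\perp$ keeps $A$ and lowers both $m$ and $b(A_+)$ by one.

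We may thus assume that $b(A)=0<b(A_+)$ and that Lemma~\ref{le:real} applies to all supporting lines of $\Omega$. Let $\Sigma=\conv\sigma(A_+)$. To each $\lambda\in\sigma(A_+)\cap\partial\Omega$ we assign a line.

If $\lambda$ is a vertex of $\Sigma$, we take a regular supporting line of $\Sigma$ that meets $\Sigma$ only in $\lambda$. If not, $\lambda$ lies strictly inside a segment contained in $\Sigma$. The line $\ell$ of this segment is the only supporting line of $\Sigma$ through $\lambda$, so it supports $\Omega$. We then take $\ell$, shifted away from $\Omega$ over a small distance $\delta>0$. Eigenvalues of this second kind may share their line. Intersect the half-planes that contain $\Sigma$ and are bounded by the assigned lines with a fixed large triangle with regular sides. This gives a polygon $\Delta$ to which Lemma~\ref{le:count} applies.

Let $\lambda$ have multiplicity $k$. If $\lambda$ is a vertex of $\Sigma$, it is interior to all half-planes except its own. So it lies inside a side of $\Delta$, and by Lemma~\ref{le:zero} it counts at least $k$ times. Otherwise, $\lambda$ is a zero of order at least $k$ of the nonzero polynomial $F|_\ell$. By Hurwitz's theorem and Lemma~\ref{le:real}, the shifted line carries at least $k$ zeros of $F$ that tend to $\lambda$ as $\delta\to0$. The distance from $\lambda$ to the other lines is bounded away from zero, so for small $\delta$ these zeros lie inside a side of $\Delta$. Different eigenvalues then give different zeros, and Lemma~\ref{le:count} yields $b(A_+)\leq2m$. \done

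\begin{Co}\label{co:min} Let $\cC$ be a convex curve, and let $A$ be normal with $\sigma(A)\subset\conv\cC$ and with $p$ eigenvalues off $\cC$. Then $A$ has an $m$-augmentation on $\cC$ if and only if $m\geq p$.
\end{Co}
\pf For an augmentation on $\cC$, Theorem~\ref{th:boundary} reads $n+m\leq(n-p)+2m$. The converse follows from Lemma~\ref{le:chord}. \done

\begin{Co}\label{co:vert} For any $m$-augmentation $A_+$ of a normal matrix $A$, at most $2m$ vertices of $\conv\sigma(A_+)$ are not eigenvalues of $A$.
\end{Co}
\pf Form $\Delta$ as above, using only the regular lines at these vertices, and apply Lemmas~\ref{le:zero} and~\ref{le:count}. \done

\begin{rem}{\rm If $m=1$ and the spectra of $A$ and $A_+$ are disjoint, Corollary~\ref{co:vert} says that $\conv\sigma(A_+)$ is a segment. This is the collinearity found by Fan and Pall.}
\end{rem}

\section{All minimal augmentations for a convex polynomial}\label{s:flow}
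Let $q$ be a convex polynomial of degree at least two, and let $\sigma(A)\subset\conv\cC_q$. Concave polynomials are handled by passing to $A^*$ and $-q$. Each tangent meets $\cC_q$ in a single point. So if $Au=\lambda u$ with $\lambda\in\cC_q$, Lemma~\ref{le:defl}(a) shows that $A_+P^*u=\lambda P^*u$ for every augmentation on $\cC_q$. The eigenvalues of $A$ on the curve thus split off as a common direct summand. We remove it, diagonalize what is left, and assume in this section that
\be\label{eq:stand} n=m=p\geq1,\qquad X,Y\mbox{ are real diagonal},\qquad Y-q(X)\mbox{ is positive definite}. \ee
By Corollary~\ref{co:min}, the minimal augmentations on $\cC_q$ are the matrices $H+iq(H)$ with $H$ in
\[ \cM(q)=\{H=H^*\in\CC^{2p\times2p}\mid PHP^*=X,\;\;Pq(H)P^*=Y\}. \]
We will deform a parabola into $\cC_q$ and carry this set along.

\subsection{Two determinant identities}
For the moment let $H$ be any complex $2p\times2p$ matrix, not necessarily Hermitian, and let $K=q(H)$. Denote their $p\times p$ blocks by $H_{jk}$ and $K_{jk}$, and assume that $H_{12}$ is invertible. With $q[\xi,x]$ the polynomial $(q(\xi)-q(x))/(\xi-x)$, define
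\[ f_{H,q}(x,y)=\det\big(y-K_{11}-K_{12}H_{12}^{-1}(x-H_{11})\big),\qquad G_{H,q}(x)=P\,q[H,x]\,J. \]
Observe that $f_{H,q}$ depends only on the first block rows of $H$ and $K$. Taking determinants in
\[ \begin{bmatrix}P\\ P\,q[H,x]\end{bmatrix}(x-H)=\begin{bmatrix}x-H_{11}&-H_{12}\\ q(x)-K_{11}&-K_{12}\end{bmatrix} \]
gives the first identity,
\be\label{eq:fact} \det G_{H,q}(x)\,\det(x-H)=\det H_{12}\;f_{H,q}(x,q(x)). \ee
The second one relates $H$ to $H^*$.

\begin{Le}\label{le:rowcol} Let $H_{12}$ and $H_{21}$ be invertible, let $H_{11}$ and $K_{11}$ commute, and put $\Lambda=H_{12}^{-1}K_{12}$. Then for real $x$ and $y$,
\[ f_{H,q}(x,y)=\det\big(y-K_{22}-\Lambda(x-H_{22})\big)=\ol{f_{H^*,q}(x,y)}. \]
\end{Le}
\pf Write $a_j=x-H_{jj}$ and $b_j=y-K_{jj}$. Since $a_1$ and $b_1$ commute,
\be\label{eq:swap} \det(b_1-a_1E)=\det(b_1-Ea_1)\quad\mbox{for every $E$}, \ee
by similarity if $a_1$ is invertible and by continuity otherwise. The blocks $(1,1)$, $(1,2)$ and $(2,1)$ of $(x-H)(y-K)=(y-K)(x-H)$ give $K_{21}=\Lambda H_{21}$ and
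\begin{align*}
H_{12}(b_2-\Lambda a_2)&=(b_1-a_1K_{12}H_{12}^{-1})H_{12},\\
(b_2-a_2\Lambda)H_{21}&=H_{21}(b_1-H_{21}^{-1}K_{21}a_1).
\end{align*}
With (\ref{eq:swap}), these show that $f_{H,q}=\det(b_2-\Lambda a_2)$ and $\ol{f_{H^*,q}}=\det(b_2-a_2\Lambda)$. Next,
\[ J^*(y-K)-\Lambda J^*(x-H)=(b_2-\Lambda a_2)J^*,\qquad (y-K)J-(x-H)J\Lambda=J(b_2-a_2\Lambda). \]
For large $x$ the matrix $R=J^*(x-H)^{-1}J$ is invertible, and these relations give
\[ (b_2-\Lambda a_2)R=J^*(y-K)(x-H)^{-1}J-\Lambda=R(b_2-a_2\Lambda). \]
So the two determinants agree for large $x$, and hence for all $x$. \done

\subsection{Minimal augmentations are nondegenerate}
The eigenvalues of a minimal augmentation use up all zeros allowed by Lemma~\ref{le:count}. This has the following consequence.

\begin{Le}\label{le:nondeg} Assume (\ref{eq:stand}) and let $H\in\cM(q)$. Then $H_{12}$ is invertible, and $G_{H,q}(x)$ is invertible for every real $x$.
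\end{Le}
\pf Apply Section~\ref{s:F} to $A_+=H+iq(H)$, with any unitary $U$ such that $V=WU$. The change of coordinates made there does not affect the statement. By Corollary~\ref{co:min} there is no $(p-1)$-augmentation on $\cC_q$. Lemma~\ref{le:defl}(b) thus shows that Lemma~\ref{le:real} applies to all tangents of $\cC_q$.

Take any finite subset of $\cC_q$ that contains $\sigma(A_+)$, a point of positive slope and a point of negative slope. Let $\Delta$ be bounded by the tangents at these points and by the line $y=h$, with $h$ large. Each chosen point lies inside a side of $\Delta$. By Lemma~\ref{le:zero}, the eigenvalues of $A_+$ account for $2p$ zeros of $F$. Hence Lemma~\ref{le:count} implies:
\begin{itemize}
\item[(i)] $F$ has no zeros on $\cC_q$ other than the eigenvalues of $A_+$;
\item[(ii)] at an eigenvalue of multiplicity $k$, the order of $F$ along the tangent is exactly $k$;
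\item[(iii)] $F$ has no zero inside the top side of $\Delta$.
\end{itemize}

There is an $\varepsilon>0$ such that for all large $h$, the points $hx+ih$ with $|x|<\varepsilon$ lie inside the top side. By (\ref{eq:lin}),
\[ h^{-p}F(hx+ih)\to\prod_{k=1}^p(\cos\varphi_k-x\sin\varphi_k)\qquad(h\to\infty). \]
If some $\cos\varphi_k$ were zero, the left-hand side would have a zero $x_h\to0$. It would be real by Lemma~\ref{le:real}, contradicting (iii). So $C_0$ is invertible. Equivalently, $-1\notin\sigma(U)$, and this holds for every choice of $U$.

Suppose that $H_{12}a=0$ with $a\neq0$. As $2H_{12}=V+W$, we have $Va=-Wa$. Together with $VV^*=WW^*$ this gives $\|V^*u+\gamma a\|=\|W^*u-\gamma a\|$ for all $u\in\CC^p$ and $\gamma\in\CC$. So there is a unitary $U$ with $UV^*=W^*$ and $Ua=-a$, which we have just excluded. Thus $H_{12}$ is invertible.

From $H_{12}=W\Theta C_0$ and $K_{12}=W\Theta S_0$ we get $\Lambda=C_0^{-1}S_0$. Then (\ref{eq:key2}) gives $L(x+iy)=C_0(y-K_{22}-\Lambda(x-H_{22}))$, and by Lemma~\ref{le:rowcol},
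\[ F(x+iy)=\det C_0\;f_{H,q}(x,y). \]
At an eigenvalue of multiplicity $k$, Lemma~\ref{le:zero} and (ii) show that the Taylor expansion of $F$ starts with a form of degree $k$ that is nonzero in the tangent direction. So $F$ has order exactly $k$ along $\cC_q$ as well. In view of (i), the polynomials $f_{H,q}(x,q(x))$ and $\det(x-H)$ have the same real zeros with the same multiplicities. By (\ref{eq:fact}), $\det G_{H,q}$ has no real zeros. \done

\subsection{The augmentations and their eigenvalues}
Fix $c\in\RR$ such that $Y-X^2+c$ is positive definite, and let $\Xi$ be its positive diagonal square root. Put
\[ q_0(x)=x^2-c,\qquad q_t=(1-t)q_0+tq. \]
For $0\leq t\leq1$, the polynomial $q_t$ is convex, has degree at least two, and satisfies (\ref{eq:stand}). A Hermitian $H$ with $H_{11}=X$ lies in $\cM(q_0)$ if and only if $H_{12}H_{12}^*=\Xi^2$. So, as in \cite{ReBr}, $\cM(q_0)$ consists of the matrices
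\be\label{eq:init} H_0(B,Q)=\begin{bmatrix}X&\Xi Q\\ Q^*\Xi&Q^*(B-X)Q\end{bmatrix},\qquad B=B^*,\quad Q^*Q=I_p. \ee
For these, $K_{12}H_{12}^{-1}=\Xi B\Xi^{-1}$. As $\Xi$ commutes with $X$ and $Y$,
\be\label{eq:f0} f_{H_0(B,Q),q_0}(x,y)=\det\big(y-Y-B(x-X)\big). \ee

Write $dq_t(H)[\,\cdot\,]$ for the derivative of the matrix map $H\mapsto q_t(H)$. For Hermitian $H$, consider the linear equation
\be\label{eq:E} P\,dq_t(H)[JE]=-P\,(q-q_0)(H) \ee
for a $p\times2p$ matrix $E$. If $He=xe$, then $dq_t(H)[JE]\,e=q_t[H,x]JEe$, as one checks on monomials. Therefore (\ref{eq:E}) is equivalent to
\[ G_{H,q_t}(x)\,Ee=-(q-q_0)(x)\,Pe\quad\mbox{for all eigenpairs $(x,e)$ of $H$}. \]
Let $\cU$ be the open set of pairs $(H,t)$, with $H$ Hermitian and $t$ real, for which the left-hand side of (\ref{eq:E}) is an invertible function of $E$. By Lemma~\ref{le:nondeg}, $\cU$ contains all pairs with $0\leq t\leq1$ and $H\in\cM(q_t)$. On $\cU$ the solution $E(H,t)$ is smooth, and we consider the differential equation
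\be\label{eq:ode} \frac{dH}{dt}=\frac12\Big(JE(H,t)+E(H,t)^*J^*\Big). \ee

\begin{Th}\label{th:flow} Let $q$ be a convex polynomial of degree at least two, and let $A=X+iY$ satisfy (\ref{eq:stand}). For each Hermitian $B$ and unitary $Q$, the solution of (\ref{eq:ode}) with $H(0)=H_0(B,Q)$ exists on $[0,1]$. The map
\[ (B,Q)\mapsto A_+(B,Q)=H(1)+iq(H(1)) \]
is a homeomorphism onto the set of all minimal augmentations of $A$ on $\cC_q$. The eigenvalues of $A_+(B,Q)$ are the numbers $x+iq(x)$, where $x$ runs with multiplicity through the real zeros of
\be\label{eq:sec} \det\big(q(x)-Y-B(x-X)\big). \ee
\end{Th}
\pf Let $t_0\in[0,1]$, and let $H(t)$ be a solution with $H(t_0)\in\cM(q_{t_0})$, on its maximal interval of existence within $[0,1]$.

We first show that $H(t)\in\cM(q_t)$. Since $PJ=0$, the block $PH(t)P^*$ is constant. The derivative of $Pq_t(H(t))P^*$ is the Hermitian part of
\[ P\big(dq_t(H)[JE]+(q-q_0)(H)\big)P^*, \]
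which is zero by (\ref{eq:E}).

Next we show that the polynomial $f_{H(t),q_t}$ is independent of $t$. Fix $t$, and write $H=H(t)$ and $E=E(H,t)$. By the implicit function theorem, there is for $s$ near $t$ a smooth family $\tilde H(s)=H+J\tilde E(s)$ of not necessarily Hermitian matrices such that
\[ Pq_s(\tilde H(s))=Pq_t(H),\qquad \tilde E(t)=0,\qquad \tilde E'(t)=E. \]
The first block rows of $\tilde H(s)$ and $q_s(\tilde H(s))$ are constant, and hence so is $f_{\tilde H(s),q_s}$. Their leading blocks $X$ and $Y$ commute, and by Lemma~\ref{le:nondeg} the off-diagonal blocks of $\tilde H(s)$ are invertible for $s$ near $t$. So by Lemma~\ref{le:rowcol}, $f_{\tilde H(s)^*,q_s}$ is constant as well. The smooth map $(H,t)\mapsto f_{H,q_t}$ thus has derivative zero in the directions $(JE,1)$ and $(E^*J^*,1)$. It then has derivative zero in their mean, which is the direction of (\ref{eq:ode}).

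This invariant keeps the solution bounded. Let $B_0$ be the value of $K_{12}H_{12}^{-1}$ at $t_0$, and let $x$ be an eigenvalue of $H(t)$. By (\ref{eq:fact}) and the invariance, $q_t(x)$ is an eigenvalue of $Y+B_0(x-X)$. Hence
\[ \min\{q_0(x),q(x)\}\leq\|Y\|+\|B_0\|\,(|x|+\|X\|). \]
The left-hand side grows at least quadratically, so $\|H(t)\|\leq\rho$ for some $\rho$ independent of $t$. The pairs $(H,t)$ with $0\leq t\leq1$, $H\in\cM(q_t)$ and $\|H\|\leq\rho$ form a compact subset of $\cU$. Therefore the solution exists on all of $[0,1]$.

Taking $t_0=0$ and $t_0=1$, we obtain maps from $\cM(q_0)$ to $\cM(q)$ and back. They are mutually inverse by uniqueness of solutions, and continuous by continuous dependence on initial values. With (\ref{eq:init}) this gives the homeomorphism. Finally, (\ref{eq:f0}) and the invariance show that (\ref{eq:sec}) equals $f_{H(1),q}(x,q(x))$. By (\ref{eq:fact}) and Lemma~\ref{le:nondeg}, its real zeros are the eigenvalues of $H(1)$, with the same multiplicities. \done

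\begin{rem}{\rm Equation (\ref{eq:ode}) is invariant under similarity by $I_p\oplus Q$. So $Q$ only selects a basis for the new coordinates, and up to that choice there is exactly one minimal augmentation for each Hermitian $B$. The theorem also shows that (\ref{eq:sec}), of degree $p\deg q$, always has exactly $2p$ real zeros.}
\end{rem}

\section{Other polynomial curves}\label{s:cubic}
Now let $q(x)=r_dx^d+\dots+r_0$ be any real polynomial of degree $d\geq2$. We drop (\ref{eq:stand}), but keep $A$ diagonal, and write
\[ X=\diag(x_1,\dots,x_n),\qquad D=\frac{Y-q(X)}{r_d}=\diag(d_1,\dots,d_n),\qquad H=\begin{bmatrix}X&Z\\ Z^*&M\end{bmatrix}. \]
The number of eigenvalues of $A$ off $\cC_q$ is $p=\operatorname{rank}D$.

\subsection{All augmentations on a cubic curve}
Let $d=3$. Expanding the leading block of $q(H)$, as in \cite[Section~5.2]{ReBr}, shows that $H+iq(H)$ augments $A$ if and only if
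\be\label{eq:cub} Z\Big(M+\frac{r_2}{r_3}\Big)Z^*=D-XZZ^*-ZZ^*X. \ee
For given $Z$ this is a linear equation for $M$. It has a Hermitian solution if and only if the right-hand side vanishes on $\ker Z^*$, that is,
\be\label{eq:ker} ZZ^*Xv=Dv\quad\mbox{for all }v\in\ker Z^*. \ee
The Hermitian solutions are then
\be\label{eq:M} M=Z^\dagger(D-XZZ^*-ZZ^*X)(Z^\dagger)^*-\frac{r_2}{r_3}+M_0,\qquad M_0=M_0^*,\quad ZM_0Z^*=0. \ee
Once the kernel is prescribed, (\ref{eq:ker}) is a linear equation for a semidefinite matrix, of the type solved in \cite{KhMi}. So the question is which kernels occur. Call a subspace $\cN\subset\CC^n$ \emph{admissible} if every $v\in\cN$ satisfies
\[ v^*Dv=0,\qquad v^*XDv>0\mbox{ if }Dv\neq0,\qquad Xv\in\cN\mbox{ if }Dv=0. \]

\begin{Th}\label{th:cubic} Let $q$ be cubic. The $m$-augmentations of $A$ on $\cC_q$ are precisely the matrices $H+iq(H)$ obtained as follows. Choose an admissible subspace $\cN$ of codimension at most $m$, with the columns of $N$ as a basis. Choose a positive semidefinite $R_0$ with kernel $\cN+X\cN$. Take any $n\times m$ matrix $Z$ with
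\be\label{eq:Z} ZZ^*=DN(N^*XDN)^\dagger N^*D+R_0, \ee
and any $M$ as in (\ref{eq:M}). Such $Z$ exist for each choice of $\cN$ and $R_0$, and $\ker Z^*=\cN$.
\end{Th}
\pf Write $R_1$ for the first term on the right of (\ref{eq:Z}), which is zero if $\cN=\{0\}$. Let $Z$ satisfy (\ref{eq:ker}) and put $\cN=\ker Z^*$. For $v\in\cN$ we get $v^*Dv=0$ and $v^*XDv=\|Z^*Xv\|^2$, and $Dv=0$ if and only if $Z^*Xv=0$. So $\cN$ is admissible. With $\Psi=Z^*XN$ we have $DN=Z\Psi$ and $N^*XDN=\Psi^*\Psi$. Hence $R_1=Z\Pi Z^*$, where $\Pi$ is the orthogonal projector onto the range of $\Psi$. The matrix $R_0=Z(I-\Pi)Z^*$ is positive semidefinite. Its kernel is $\{u\mid Z^*u\in Z^*X\cN\}=\cN+X\cN$.

Conversely, let $\cN$ be admissible. Then $N^*DN=0$, and $N^*XDN$ is positive semidefinite with the same kernel as $DN$. So $R_1$ is positive semidefinite, $R_1N=0$ and $R_1XN=DN$. The kernel of $R_1+R_0$ consists of the vectors $v+Xv'$ with $v,v'\in\cN$ and $Dv'=0$. By admissibility it equals $\cN$. Thus $R_1+R_0$ has rank at most $m$, and every factor $Z$ satisfies $\ker Z^*=\cN$ and (\ref{eq:ker}). \done

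\subsection{The least number of rows for a cubic curve}
Call $(j,k)$ a \emph{rising pair} if $x_j<x_k$ and $d_j<0<d_k$. Let $\nu$ be the largest number of rising pairs of which no two have an index in common.

\begin{Th}\label{th:cubicmin} For every normal $A$ and every real cubic polynomial $q$,
\[ \mu(A,\cC_q)=p-\nu=\max_{c\in\RR}\,\#\{\,j\mid d_j\neq0,\;\;(x_j-c)d_j\leq0\,\}. \]
\end{Th}
\pf Denote the index set on the right by $\mathcal{I}_c$, and consider an $m$-augmentation on $\cC_q$. A nonzero vector $v$ supported on $\mathcal{I}_c$ has $Dv\neq0$ and $v^*(X-c)Dv\leq0$. So it does not lie in the admissible subspace $\ker Z^*$. Hence $m\geq\operatorname{rank}Z\geq|\mathcal{I}_c|$ for every $c$.

Next take $\nu$ disjoint rising pairs, and for each of them put $v_{jk}=\sqrt{d_k}\,e_j+\sqrt{-d_j}\,e_k$. Then
\[ v_{jk}^*Dv_{jk}=0,\qquad v_{jk}^*XDv_{jk}=-d_jd_k(x_k-x_j)>0. \]
These vectors have disjoint supports, so together with $\ker D$ they span an admissible subspace of codimension $p-\nu$. Theorem~\ref{th:cubic} gives $\mu(A,\cC_q)\leq p-\nu$.

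The rising pairs are the edges of a bipartite graph on the $p$ indices with $d_j\neq0$. K\"onig's theorem \cite{LoPl} states that in a bipartite graph, a largest matching and a smallest set of vertices meeting all edges have equal size. So there are $p-\nu$ indices that contain no rising pair. Among them, $x_k\leq x_j$ whenever $d_j<0<d_k$. They therefore all lie in $\mathcal{I}_c$ for a suitable $c$, and the two bounds meet. \done

\subsection{Bounds for arbitrary degree}
\begin{Pro}\label{pr:deg} Let $q$ have degree $d\geq2$, and let $D$ have $p_+$ positive and $p_-$ negative entries. If $A$ has an $m$-augmentation on $\cC_q$, then
\[ p_+\leq\lfloor d/2\rfloor\,m,\qquad p_-\leq\lfloor(d-1)/2\rfloor\,m. \]
If some line meets $\cC_q$ in $d$ distinct points, then for each $m\geq1$ there is a matrix $A$ with an $m$-augmentation on $\cC_q$ for which both are equalities.
\end{Pro}
\pf The subspace $\cN_k=\{v\mid Z^*X^jv=0\mbox{ for }0\leq j<k\}$ has codimension at most $km$. For $v\in\cN_k$ and $j\leq k$ we have $H^jP^*v=P^*X^jv$. It follows that $v^*(PH^jP^*-X^j)v$ is zero for $j\leq2k+1$ and equals $\|Z^*X^kv\|^2$ for $j=2k+2$. Since $Y=Pq(H)P^*$, the form $v^*Dv$ is nonnegative on $\cN_{\lfloor(d-1)/2\rfloor}$ and zero on $\cN_{\lfloor d/2\rfloor}$. This gives both bounds.

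Let a line meet $\cC_q$ in exactly $r\geq2$ points, and let $A$ have one eigenvalue in each of the $r-1$ gaps between them. Any $r$ real numbers interlaced by $r-1$ others are the eigenvalues of a Hermitian matrix whose leading block has the latter as eigenvalues \cite{FaPa}. After a rotation and a shift, this gives a $1$-augmentation of $A$ on $\cC_q$. If $r=d$, then $p_++p_-=d-1$ is the sum of the two bounds, so both are attained. Direct sums give the statement for all $m$. \done

\begin{Co} Let $\deg q\geq2$. Then $\mu(A,\cC_q)=p$ for all normal $A$ with $\sigma(A)\subset\conv\cC_q$ if and only if $q$ is convex or concave.
\end{Co}
\pf One direction is Corollary~\ref{co:min}. If $q$ is neither convex nor concave, its second divided difference takes both signs on the connected set of increasing triples. It therefore vanishes on one of them, and some line meets $\cC_q$ in $r\geq3$ points. The previous proof then gives a matrix with $p=r-1\geq2$ and $\mu(A,\cC_q)=1$. \done

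\section{Illustrations}\label{s:ill}

\subsection{Eigenvalues in convex position}
Let the eigenvalues of a normal matrix of order $r$ be the vertices of a convex $r$-gon. By Corollary~\ref{co:vert}, a normal principal submatrix that has no vertex as an eigenvalue has order at most $\lfloor r/2\rfloor$. Pairing the vertices by chords, as in Lemma~\ref{le:chord}, attains this order in a suitable orthonormal basis. The submatrix has to be normal for the bound to hold. Indeed, the cyclic shift of order $r$ has a nilpotent principal submatrix of order $r-1$.

\subsection{A quartic curve}
Let $q(x)=x^4$ and $A=\diag(1+5i,\,-1+5i)$, so that $p=2$. Take
\[ H=\left[\begin{array}{rr|rr}1&0&1&0\\0&-1&0&1\\ \hline 1&0&-1&1\\0&1&1&1\end{array}\right],\qquad
H^2=\begin{bmatrix}2I&S\\ S&3I\end{bmatrix},\qquad H^4=\begin{bmatrix}5I&5S\\ 5S&10I\end{bmatrix}, \]
where $S$ is the $2\times2$ matrix that swaps the coordinates. Thus $H+iH^4$ is a minimal augmentation of $A$ on $\cC_q$. For $B=5S$, the determinant (\ref{eq:sec}) is
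\[ (x^4-5)^2-25(x^2-1)=(x^4-5x^2+5)(x^4+5x^2+10). \]
The first factor is the characteristic polynomial of $H$. The second has no real zeros, in agreement with Lemma~\ref{le:nondeg}. All six eigenvalues of $A$ and $A_+$ lie on the hyperbola $(y-5)^2=25(x^2-1)$. No three of them are collinear, so this augmentation does not come from chords.

\subsection{A cubic curve}
Let $q(x)=x^3$ and $A=\diag(-1-3i,\,1+3i)$. Then $D=\diag(-2,2)$, and $(1,2)$ is a rising pair. With $\cN$ spanned by $e_1+e_2$, Theorem~\ref{th:cubic} gives
\[ H=\left[\begin{array}{rr|r}-1&0&-1\\0&1&1\\ \hline -1&1&0\end{array}\right],\qquad H^3=3H. \]
So one row suffices although $p=2$. For $A^*$ we find $D=\diag(4,-4)$. There is no rising pair, and two rows are needed.

Finally, let $X=\diag(-2,-1,1,2)$ and $D=\diag(-1,-1,1,1)$. Here $p=4$ and $\nu=2$. Since $XD$ is positive definite, the admissible subspaces of dimension two are the graphs $\{(u,Uu)\mid u\in\CC^2\}$ of the unitary $2\times2$ matrices $U$. For each of them, $R_0$ and $M_0$ have to be zero when $m=2$. Up to a unitary change of the two new coordinates, there is thus exactly one minimal augmentation for each $U$.

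\end{document}
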